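# Timetable complexity of a temporal rural postman problem: a sharp bound on the number of unavailability intervals that can matter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rural Postman Problem with Temporal Unavailability (RPP-TU) routes inspection vehicles through a railway network whose arcs are closed while trains occupy them. Its objective is fuel plus finishing time. Buriuly et al. use a formulation whose number of variables does not depend on the timetable, and they report computation times that barely grow with it. This work determines how far independence from the timetable can go.

Consider directed multi-graphs with at most $M$ arcs, of which at most $m$ require service, with arbitrary positive running times and arbitrary finite timetables. Let $m\to\infty$ and $m=o(M)$. For any number of agents, the largest possible number of unavailability intervals that each affect the optimal cost is
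$$m^{(1/2+o(1))M}.$$
The same expression gives the worst-case number of timetable look-ups made by the best exact algorithm, deterministic or randomized. It also gives the largest number of vertices of the fuel–time trade-off polygon and, for real data, the worst-case size of the smallest mixed-integer description of that polygon. The bounds are unconditional. They are bounds in terms of the network: the extremal timetables are about as long as the bound itself.

## I. Introduction

Arc routing problems ask for tours that traverse a prescribed set of service arcs. On a road network the travel times vary with traffic, and Calogiuri et al. [4] handle this by branching over service arcs. On a railway network, a track section is unavailable while a train occupies it. Lannez et al. [3] model such inspection problems with decisions whose number grows with the temporal data.

Buriuly et al. [1], [2] avoid this growth. Their formulation of RPP-TU has a fixed set of variables for a given network, and each unavailability interval only adds either-or constraints. In [1] they study the spatial polyhedron and propose a branch-and-cut algorithm. In their case study, raising the number of intervals from 719 to 4727 raises the computation time only from 16.25 to 18.16 seconds. It is natural to ask whether the constraints and the computation can also be bounded in terms of the network alone, and what the best bounds are.

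Related work on single paths measures complexity by the size of the temporal data. Omer and Poss [5] and He et al. [6] give algorithms, polynomial in the number of breakpoints, for several problems with waiting. Aubian et al. [7] prove conditional lower bounds for interval temporal graphs.

Two bounds in terms of the network follow from classical ideas. Chains of binary choices, as in Johnson [8] and Hansen [9], produce $2^{\Omega(M)}$ non-dominated partial routes. Counting how often each arc is used shows that there are at most $(m+2)^M$ for each service order and end point. Neither estimate is sharp, and we know of no earlier bound between them.

The contributions are as follows. They hold for $m\to\infty$, $m=o(M)$ and any number of agents.

- We construct instances in which $m^{(1/2-o(1))M}$ intervals are critical, meaning that deleting any one lowers the optimal cost. Every exact algorithm must read a constant fraction of them, whatever spatial cutting planes it uses.
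- We give an exact algorithm that makes $m^{(1/2+o(1))M}$ look-ups on every timetable. Hence the constant $1/2$ is sharp.
- We obtain the same bound for the number of vertices of the fuel–time trade-off polygon and, with real data, for the size of its mixed-integer descriptions.

Several ingredients are borrowed. The running times in the construction are based on the ordering of Fourier characters in Håstad's threshold functions with large weights [10]. The upper bound ends with an entropy form of the Erdős–Moser variance argument for distinct subset sums [11]. The bound on descriptions uses the transcendence argument of Fiorini, Rothvoß and Tiwary [12]. The new steps are to realize such weights in a network with negligible overhead, and to extract distinct sums from an arbitrary timetable.

Sections II and III fix the terminology and the problem. Section IV presents the algorithm, the construction and the main theorem. Section V discusses the consequences for [1], and Section VI concludes. The lemmas are proved in the Appendix.

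## II. Preliminaries and Terminologies

Logarithms are to base 2. Every $o(\cdot)$ refers to the limit $m\to\infty$, $M/m\to\infty$, and is uniform in all other data.

**Definition 1 (Network).** A network consists of a directed multi-graph $G=(V,A)$, running times $W_a>0$, a depot $v_d$, and service arcs $A_*\subseteq A$. The other arcs are *deadhead* arcs. They form a strongly connected sub-graph $G_D$ on $V$. We assume $|A|\le M$ and $|A_*|\le m$, and write $n=|V|\le M$.

**Definition 2 (Timetable).** A timetable gives each arc $a$ a finite sorted list $Z_a$ of unavailability intervals. The interval $(\underline\omega,\overline\omega)$ forbids departures along $a$ in the open range $(\underline\omega-W_a,\overline\omega)$. The ranges of one arc are assumed disjoint, since overlapping ones can be merged.

**Definition 3 (Look-up).** A look-up names an arc and a time. It returns the interval that forbids this departure, or reports that there is none. Reading one interval by its position in a list also counts as a look-up. An algorithm knows the network, and accesses the timetable only through look-ups.

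**Definition 4 (Chain graph).** A *service order* is a sequence $\pi=(q_1,\dots,q_k)$ of distinct service arcs, with $k\ge0$. Its chain graph $\mathcal G_\pi$ has $k+1$ layers, each a copy of $G_D$, and a copy of $q_l$ from layer $l$ to layer $l+1$. The depot in layer 1 is denoted $u_0$, and the head of the copy of $q_l$ is denoted $u_l$. This is the part of the replicated graph of [1] used by an agent with service order $\pi$.

**Definition 5 (Label).** Time each walk from $u_0$ by starting at time 0 and always departing as early as allowed. This gives an arrival time $t$ and a *fuel* $f$, the sum of the running times. A label at a vertex $v$ of $\mathcal G_\pi$ is a pair $(t,f)$ that is coordinatewise minimal among the walks to $v$.

Cutting a cycle out of a walk lowers its fuel and does not delay it. Hence there are finitely many labels.

## III. The Rural Postman Problem with Temporal Unavailability

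### A. Problem statement

An instance consists of a network, a timetable and a number $K\ge1$ of agents. A *plan* gives each agent a timed closed walk from the depot, possibly empty. The agents start at time 0, may wait at vertices, and must avoid forbidden departures.

As in the three-index formulation of [1], every service arc is traversed exactly once. Allowing repetitions amounts to adding $m=o(M)$ deadhead copies, and does not affect the results.

Let $f$ be the total fuel of a plan and $\gamma$ its latest return time. The cost is $f+\gamma$. The *trade-off polygon* is
$$\mathcal T=\operatorname{conv}\{(f,\gamma):\text{plans}\}+\mathbb R_+^2 .$$
It is obtained by projecting the full spatio-temporal polyhedron of [1] to $(f,\gamma)$ and adding the non-negative quadrant.

### B. Measures of dependence on the timetable

For fixed $M,m,K$, we consider the worst case over all instances of the following quantities.

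1. The number of *critical* intervals. An interval is critical if deleting it alone lowers the optimal cost.
2. The least number of intervals that must be kept to preserve the optimal cost.
3. The number of look-ups made by the best algorithm that returns the optimal cost. The algorithm may be deterministic, or randomized with error probability at most $1/3$.
4. The number of vertices of $\mathcal T$.
5. The least number of non-zero coefficients, right-hand sides included, in a *description* of $\mathcal T$.

A description is a finite system of linear constraints in $f$, $\gamma$ and any further real or integer variables. Its projection $\Pi$ to $(f,\gamma)$ must satisfy $\operatorname{conv}\Pi+\mathbb R_+^2=\mathcal T$. Either-or constraints are allowed.

## IV. Proposed Algorithm and a Matching Construction

### A. Labelling over service orders

The algorithm has three steps. The first is standard label setting [13].

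- **S1.** For each service order $\pi$, compute all labels of $\mathcal G_\pi$. Process the candidates in lexicographic order of $(t,f)$. Accept one if its fuel is smaller than that of every accepted label at its vertex. Extend each accepted label along each outgoing arc, using one look-up.
- **S2.** Call a label *terminal* if it lies at the depot of the last layer. For each time $\gamma$ of a terminal label and each $T\subseteq A_*$, find the least fuel of a terminal label that services exactly $T$ and returns by time $\gamma$.
- **S3.** For each such $\gamma$, minimize the total fuel $f$ over partitions of $A_*$ into at most $K$ sets. Return the plan with the least $f+\gamma$.

The algorithm is exact, because the walk of each agent can be replaced by a terminal label that is no worse in either coordinate. Its complexity is governed by the next lemma.

**Lemma 1.** *For every instance and every service order $\pi$, each vertex of $\mathcal G_\pi$ has at most $m^{(1/2+o(1))M}$ labels.*

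The proof shows that when the number of labels grows quickly across a layer, the layer contains many paths with close but separated lengths. Collecting these families at increasing scales gives sets of $0/1$ vectors with distinct sums. Each coordinate of a random such sum fluctuates by only about $\sqrt m$, which accounts for the exponent $1/2$.

### B. Constructing the network

The hard network is a loop on which one agent makes many laps. All laps use the same collection of arcs, but each offers choices at a finer scale than the one before.

Let $m$ and $M/m$ be large. Put $d=\lfloor\log m\rfloor$ and $g=\lceil4\log d\rceil$. Choose disjoint sets $D_1,\dots,D_g\subseteq\{1,\dots,d\}$, each of size $\lfloor d/g\rfloor$. Their indicator vectors span a subspace $U$ of $\mathbb F_2^d$.

The $2^{d-g}$ cosets of $U$ are called *bundles*. Two distinct bundles are *adjacent* if they contain points at Hamming distance at most 2. A bundle has at most $d^2$ neighbours.

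A *yard* has an entrance, an exit, and three vertices $\beta^-,\beta^+,\beta^\circ$ for each bundle $\beta$. The arcs of yard $y$ are listed below, with $C$ and $\phi_y$ still to be defined.

| Arc | Present for | Running time |
|---|---|---|
| *marked arc* $a_x:\beta^-\to\beta^+$ | each $x\in\beta$ | $C+\phi_y(x)$ |
| *gate* $\beta^+\to\beta^\circ$ | each $\beta$ | $1$ |
| entrance $\to\beta^-$, and $\beta^\circ\to$ exit | each $\beta$ | $1$ |
| $\alpha^+\to\beta^-$ | adjacent $\alpha,\beta$ | $1$ |
| $\alpha^\circ\to\beta^\circ$ | adjacent $\alpha,\beta$ | $C+1$ |

A yard has $M_0\le2^d+(3+2d^2)2^{d-g}=(1+o(1))2^d$ arcs. Connect $b=\lfloor(M-m-3)/M_0\rfloor$ yards in series, from a vertex $u$ to a vertex $u'$. Then $b2^d=(1-o(1))M$.

Let $S_1,\dots,S_p$ be the subsets of $\{1,\dots,d\}$ that meet every $D_k$ and have at least $g+2$ elements, listed by non-increasing size. Note that $p\le2^d\le m$.

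The passage through yard $y$ on lap $l$ is called *stage* $i=(l-1)b+y$. There are $I=pb$ stages. With $\chi_S(x)=(-1)^{\sum_{c\in S}x_c}$, define
$$\delta_i=2^{(d+5)(I+1-i)},\qquad C=2\delta_1,\qquad \phi_y(x)=\sum_{l=1}^p\delta_{(l-1)b+y}\,\chi_{S_l}(x).$$
All running times are positive integers.

**Lemma 2.** *Let $i=(l-1)b+y$ and $r_i=2^{|S_l|-g-1}\ge2$. Yard $y$ contains $r_i$ paths from entrance to exit, called the tracks of stage $i$, with the following properties.*

1. *Each track contains exactly one gate, and these gates are distinct.*
2. *The union of the tracks contains no other walk from entrance to exit.*
3. *Their running times $\ell_{i,1},\dots,\ell_{i,r_i}$ satisfy $\ell_{i,j+1}-\ell_{i,j}\ge\delta_i/2$ and $\ell_{i,r_i}-\ell_{i,1}\le2^d\delta_i$.*

The tracks pass through whole subcubes of marked arcs, so that all scales coarser than $\delta_i$ cancel.

To complete the network, put
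$$Y=\sum_{i=1}^I\ell_{i,r_i},\qquad L=3Y,\qquad \Lambda=3(pL+Y+1),\qquad F=\Lambda+pL+Y+1.$$
Add $p$ service arcs and one deadhead arc from $u'$ to $u$, each of running time $L$. Add an arc $v_d\to u$ of running time $\Lambda$ and an arc $u\to v_d$ of running time 1. These arcs are always available. The network has at most $M$ arcs, and $G_D$ is strongly connected.

### C. Constructing the timetable

A *word* of length $i$ is a sequence $z=(z_1,\dots,z_i)$ with $1\le z_k\le r_k$. It is *full* if $i=I$. The *route* of a full word leaves the depot, makes $p$ laps using track $z_i$ at stage $i$, and returns. It services one arc per lap, in any order.

Define the fuel savings
$$s_{i,j}=\ell_{i,r_i}-\ell_{i,j},\qquad \sigma(z)=\sum_k s_{k,z_k}.$$
The timetable makes an agent that saves $s$ units of fuel wait for $2s$ units of time. The saving and the delay then cancel in the cost.

The *epochs* are the disjoint time intervals
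$$E_l=[\Lambda+(l-1)L,\ \Lambda+(l-1)L+2Y+1],\qquad 1\le l\le p.$$
Fix a number $\eta_z\in[0,1)$ for each full word, and put $\eta_z=0$ for shorter words. Each yard arc is unavailable throughout $[0,3F]$, except in the following windows, given for each stage $i=(l-1)b+y$.

- Every non-gate arc on a track of stage $i$ is available throughout $E_l$.
- For each word $z$ of length $i$ with last letter $j$, the gate of track $j$ is available during $[\omega_z,\omega_z+1]$, where
$$\omega_z=\Lambda+(l-1)L+\sum_{k<i}\ell_{k,r_k}+h_{i,j}+\sigma(z)+s_{i,j}+\eta_z .$$
Here $h_{i,j}$ is the running time from the entrance to the gate along the track.

The unavailability intervals of an arc are the gaps that its windows leave in $[0,3F]$.

**Lemma 3.** *For every $K\ge1$ the following hold.*

1. *Distinct full words have distinct values of $\sigma$.*
2. *The route of a full word $z$ has fuel $F-\sigma(z)$ and earliest finishing time $F+\sigma(z)+\eta_z$. In that schedule, the agent waits $2s_{I,z_I}+\eta_z$ at its last gate and departs at $\omega_z$.*
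3. *Every plan of cost less than $2F+1$ consists of one agent following the route of a full word.*

### D. The main theoretical result

**Theorem 1.** *Let $m\to\infty$ and $m=o(M)$. Uniformly in $K\ge1$, each of the five quantities in Section III-B equals*
$$m^{(1/2+o(1))M}.$$
*The lower bounds for quantities 1–4 hold with rational data. The lower bound for quantity 5 uses real interval endpoints.*

**Proof.** *Upper bounds.* There are at most $e\cdot m!$ service orders, and each chain graph has at most $(m+1)M$ arcs. Both numbers are $m^{o(M)}$. By Lemma 1, the algorithm creates at most $m^{(1/2+o(1))M}$ labels and makes at most $m^{(1/2+o(1))M}$ look-ups. This bounds quantity 3.

Keep only the intervals returned by these look-ups. The algorithm runs identically on the reduced timetable, so the optimal cost is unchanged. This bounds quantity 2. Deleting intervals never raises the optimal cost, so all critical intervals have been kept. This bounds quantity 1.

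The vertices of $\mathcal T$ have distinct values of $\gamma$, and each value is the time of a terminal label. This bounds quantity 4. Listing the edges of $\mathcal T$ bounds quantity 5.

*The number of full words.* Let $N=\prod_i r_i$. The sum of $|S|-g-1$ over all $S\subseteq\{1,\dots,d\}$ is $2^d(d/2-g-1)$. At most $g2^{d-\lfloor d/g\rfloor}$ sets miss some $D_k$, and each contributes at most $d$. Sets with $|S|\le g+1$ contribute nothing positive. Therefore
$$\log N\ \ge\ b2^d\Big(\frac d2-g-1-dg2^{-\lfloor d/g\rfloor}\Big)=\Big(\frac12-o(1)\Big)M\log m .$$
It remains to show that each quantity is at least $N/6$.

*Quantities 1 and 2.* Take all $\eta_z=0$. By Lemma 3, the optimal cost is $2F$. At least $N/2$ full words have $z_I<r_I$. For each of them, the agent waits at least two units at its last gate, held by the interval that ends at $\omega_z$. Distinct words give distinct intervals.

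Let this interval end one unit earlier. The remaining arcs of the route are available throughout $E_p$ or at all times. The agent therefore finishes one unit earlier, at cost $2F-1$. Deleting the interval permits the same plan, so the interval is critical.

*Quantity 3.* The previous step gives at least $N/2$ variants of the timetable. Each has one shortened interval and optimal cost below $2F$. Any look-up has the same answer on the original timetable as on all but at most one variant.

Suppose that an algorithm makes at most $q$ look-ups. For some variant, its runs on that variant and on the original differ with probability at most $2q/N$. Correctness on both requires $2q/N\ge1/3$. Hence $q\ge N/6$.

*Quantity 4.* Put $\theta=1/(4F^2)$ and $\eta_z=\theta\sigma(z)^2$. Fix a full word $z$ and let $\lambda=1+2\theta\sigma(z)$. The earliest schedule of a full word $z'$ has
$$\lambda f+\gamma=2F+\theta\big(2F\sigma(z)-\sigma(z)^2\big)+\theta\big(\sigma(z')-\sigma(z)\big)^2 .$$
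This is uniquely minimized at $z'=z$, with value at most $2F+1/2$. By Lemma 3, all plans that do not follow a full word have $\lambda f+\gamma\ge2F+1$. Thus each of the $N$ points $(F-\sigma(z),\,F+\sigma(z)+\eta_z)$ is a vertex of $\mathcal T$.

*Quantity 5.* Increase the $\eta_z$ slightly so that they become algebraically independent over $\mathbb Q$. The comparisons above have positive margins, so the $N$ points remain vertices. Take any description, and let $\mathbb K$ be the field generated by its coefficients.

Every vertex of $\mathcal T$ belongs to $\Pi$. Fix the integer variables and the either-or choices at a solution that projects to this vertex. The remaining system projects to a polyhedron that lies in $\mathcal T$ and contains the vertex. This polyhedron is defined over $\mathbb K$, by Fourier–Motzkin elimination. The point is one of its vertices, and so has coordinates in $\mathbb K$.

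Hence every $\eta_z$ lies in $\mathbb K$. The transcendence degree of $\mathbb K$ is at least $N$, so the description has at least $N$ non-zero coefficients. ∎

## V. Results and Discussion

### A. The role of the objective

The large bound comes from adding fuel to finishing time. If only fuel is minimized, the optimal value does not depend on the timetable. If only the finishing time is minimized, it is enough to store one earliest time for each vertex and each set of serviced arcs, in the manner of Held and Karp [14].

| Objective | Worst-case look-ups for the optimal value |
|---|---|
| $f$ | $0$ |
| $\gamma$ | at most $2^mM$ |
| $f+\gamma$, with $m\to\infty$ and $m=o(M)$ | $m^{(1/2+o(1))M}$ |

In terms of $M$ alone, all five quantities are $2^{\Theta(M\log M)}$. The lower bound is Theorem 1 with $m=\lfloor\sqrt M\rfloor$. The upper bound uses the direct estimate $(m+2)^M$ in place of Lemma 1. In particular, no exact algorithm runs in time $2^{O(M)}$ on all timetables.

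### B. Consequences for branch-and-cut

The lower bound permits unlimited computation on the network. It is therefore unaffected by spatial cutting planes, even by a complete description of the Cascaded Graph Formulation of [1]. Moreover, $m!\,2^{O(M)}=m^{o(M)}$. A search over service orders thus cannot be exact if it spends only $2^{O(M)}$ look-ups on each order.

The algorithm of [1] fixes a fastest path to each selected service arc. This step can discard every optimal plan. For example, take a service arc $v\to v_d$ of running time 1 together with its deadhead copy, both always available. Add three parallel deadhead arcs $v_d\to v$:

| Running time | Unavailable during | $f$ | $\gamma$ | Cost |
|---|---|---|---|---|
| 1 | $(0,10)$ | 2 | 12 | 14 |
| 2 | $(0,3)$ | 3 | 6 | **9** |
| 4 | never | 5 | 5 | 10 |

The optimal plan uses neither the shortest path nor the fastest one. Theorem 1 gives the worst-case number of look-ups that any exact replacement for this step requires.

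### C. Scope

The hard timetable has at most $2N+M(p+1)$ intervals, so a constant fraction of them are critical. Its endpoints and running times have $O(M\log m)$ bits when all $\eta_z=0$. The theorem is not a super-polynomial lower bound in the total input length. It also does not exclude better bounds for small integer data, or for timetables with a short period, such as the case study in [1].

## VI. Conclusion

The constraints and the look-ups needed for RPP-TU can be bounded in terms of the network alone. For $m\to\infty$ and $m=o(M)$, the best such bound is $m^{(1/2+o(1))M}$, which is roughly the square root of the direct estimate $(m+2)^M$. Label setting attains it, and no reformulation of the fuel–time trade-off or choice of cutting planes improves its leading exponent. The sharp constant for $m=\Theta(M)$ and the growth rate on planar networks are not determined here.

## Appendix: Proofs of Lemmas

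### Proof of Lemma 1

Let $v$ be a vertex in layer $k+1$ of $\mathcal G_\pi$. Discard the later layers and put $u_{k+1}=v$.

**Step 1: the tree of labels.** Every label other than $(0,0)$ at $u_0$ extends some label along one arc. Indeed, take a walk that attains it, and replace the part before the last arc by a label that is no worse. The extension is no worse either, so by minimality it is equal. Fix one such *parent* for each label.

This gives a tree. A path from its root repeats no vertex of $\mathcal G_\pi$, since the earlier label would dominate the later one. The part of such a path from $u_{l-1}$ to $u_l$ is called *leg* $l$. A leg uses each arc of $G$ at most once, so it has an incidence vector in $\{0,1\}^A$.

The *wait* of a label $c$ is $w(c)=t(c)-f(c)$. Waits do not decrease along the tree. Among the labels at one vertex, a smaller fuel means a larger time, and hence a strictly larger wait. We use the following fact.

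> $(*)$ If $c'$ is a child of $c$, then no label at the vertex of $c$ has wait strictly between $w(c)$ and $w(c')$.

Suppose that $e$ is such a label. Then $f(e)<f(c)$, and $t(e)=w(e)+f(e)<w(c')+f(c)$. The last expression is the departure time used to obtain $c'$ from $c$. So $e$ could take the same departure with less fuel, contradicting the minimality of $c'$.

**Step 2: growth across one layer.** For $\rho>0$, let $P_l(\rho)\ge1$ be the largest number of labels at $u_l$ whose fuels differ pairwise by at least $\rho$. Fix an integer $R\ge2$ and put $s=2(n+1)R$.

*Claim.* Suppose that $P_l(\rho)>4sP_{l-1}(\rho)$. Then there are $\rho'\ge2\rho$ and a set $\Xi\subseteq\{0,1\}^A$ of $R$ vectors such that
$$P_l(\rho')\ge\frac{P_l(\rho)}{4s},\qquad \rho<|W\cdot\xi-W\cdot\xi'|<\rho'-\rho\quad\text{for distinct }\xi,\xi'\in\Xi .$$

To prove this, sort all labels at $u_{l-1}$ by increasing wait. Split them greedily into consecutive *cells*, starting a new cell whenever the fuel is at least $\rho$ below that of the first label of the current cell. There are at most $P_{l-1}(\rho)$ cells. Within a cell, fuels differ by less than $\rho$.

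Take $P=P_l(\rho)$ labels at $u_l$ with fuels pairwise at least $\rho$ apart. Sort them by wait and form $\lfloor P/s\rfloor>3P/(4s)$ consecutive *blocks* of $s$ labels. The waits in a block span a closed interval, and these intervals are disjoint.

Call a block *good* if its interval does not contain the wait of the first label of any cell. Fewer than $P/(4s)$ blocks are not good. Hence more than $P/(2s)$ are good.

Consider a good block with interval $[\omega,\omega']$. We show that the ancestors of its labels at $u_{l-1}$ lie in at most $n+1$ cells.

- Ancestors with wait at least $\omega$ have their wait in $[\omega,\omega']$. They lie in a single cell, because the block is good.
- If an ancestor has wait below $\omega$, then its leg contains a parent $c$ and a child $c'$ with $w(c)<\omega\le w(c')$. By $(*)$, $c$ has the largest wait below $\omega$ among the labels at its vertex. This vertex lies in layer $l$, so there are at most $n$ possibilities for $c$. Each of them determines the ancestor.

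Choose a good block whose fuels have the smallest range, say $\Delta$, and put $\rho'=\Delta+2\rho$. Some $2R$ of its labels have ancestors in one cell. Keep every second one of these. The resulting $R$ fuels differ pairwise by at least $2\rho$ and at most $\Delta$.

The fuels of their ancestors differ by less than $\rho$. Hence the running times of their legs differ by more than $\rho$ and less than $\Delta+\rho=\rho'-\rho$. Let $\Xi$ consist of the incidence vectors of these legs.

Finally, take the first label of every second good block. Their fuels are at least $2\Delta+2\rho\ge\rho'$ apart, and there are at least $P/(4s)$ of them. This proves the claim.

**Step 3: collecting the scales.** Start with $l=k+1$ and with $\rho=\rho_1$ so small that $P_{k+1}(\rho)$ equals the number $N_v$ of labels at $v$. While $l>0$, proceed as follows.

- If $P_l(\rho)\le4sP_{l-1}(\rho)$, decrease $l$ by one.
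- Otherwise, apply the claim, record $\Xi$, and replace $\rho$ by $\rho'$.

The second move at least doubles $\rho$, and is impossible once $\rho$ exceeds all fuels. So the process ends, say after recording $j$ sets $\Xi_1,\dots,\Xi_j$. Each move divides $P_l(\rho)$ by at most $4s$, and $P_0(\rho)=1$. Thus
$$N_v\le\big(8(n+1)R\big)^{m+1+j}.\tag{1}$$

Let $\rho_1<\dots<\rho_{j+1}$ be the successive values of $\rho$. All $R^j$ sums $\xi_1+\dots+\xi_j$ with $\xi_h\in\Xi_h$ are distinct. Indeed, if two selections last differ at index $h$, their running times differ by more than
$$\rho_h-\sum_{i<h}(\rho_{i+1}-\rho_i)=\rho_1>0 .$$

**Step 4: counting distinct sums.** Suppose $j\ge1$, and choose the $\xi_h$ independently and uniformly. Their sum has entropy $j\log R$. Each of its coordinates is an integer random variable of variance at most $j/4$.

An integer random variable of variance $\tau$ has entropy at most $\frac12\log(2\pi e(\tau+\frac1{12}))$. This standard bound follows by adding an independent uniform variable on $[0,1]$ and comparing with a Gaussian. Since $2\pi e(\frac j4+\frac1{12})<6j$, subadditivity of entropy gives
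$$j\log R\le\frac M2\log(6j).\tag{2}$$

Fix $\varepsilon\in(0,1)$, take $R=\lceil m^{\varepsilon M/m}\rceil$, and let $m>6/\varepsilon$. The function $x/\log(6x)$ is increasing for $x\ge1$. If $j\ge m/\varepsilon$, then
$$\frac{j\log R}{\log(6j)}\ge\frac{M\log m}{\log(6m/\varepsilon)}>\frac M2,$$
contradicting (2). So $j<m/\varepsilon$. Combining (1) and (2), we obtain, also when $j=0$,
$$\log N_v\le\frac M2\log\frac{6m}\varepsilon+2\varepsilon M\log m+O\Big(\frac{m\log M}\varepsilon\Big).$$
Here $m\log M=m\log m+m\log(M/m)=o(M\log m)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### Proof of Lemma 2

Write $S=S_l$. Choose $J\subseteq S$ consisting of one element from each $D_k$, and choose $c_0\in S\setminus J$. Let
$$X=\{x\in\mathbb F_2^d:\ x_c=0\text{ for all }c\in J,\ \ \chi_S(x)=1\}.$$
Every non-zero vector of $U$ has a 1 in $J$. Hence the points of $X$ lie in distinct bundles.

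A basis of $X$ consists of the unit vectors $e_c$ for $c\notin S$, followed by the vectors $e_c+e_{c_0}$ for $c\in S\setminus(J\cup\{c_0\})$. List $X$ as $x_1,\dots,x_\nu$ by the reflected Gray code in this basis, with the earlier basis vectors varying fastest.

Consecutive points differ by one basis vector, so their bundles are adjacent. The list splits into $r_i$ consecutive *runs* of $2^{d-|S|}$ points. On a run, the coordinates in $S$ are fixed and the others take all values.

Let $\beta_k$ be the bundle of $x_k$, and put $\nu_j=j2^{d-|S|}$. Track $j$ goes from the entrance through the marked arcs $a_{x_1},\dots,a_{x_{\nu_j}}$ in order. It then takes the gate of $\beta_{\nu_j}$, and passes through $\beta_{\nu_j}^\circ,\dots,\beta_\nu^\circ$ to the exit.

The union of the tracks consists of two disjoint directed paths, with $r_i$ gates leading from the first to the second. This gives properties 1 and 2. Adding up the running times,
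$$\ell_{i,j}=\nu(C+1)+2+\sum_{k\le\nu_j}\phi_y(x_k).$$

The sum of $\chi_{S_{l'}}$ over a run is zero unless $S_{l'}\subseteq S$. A proper inclusion implies $l'>l$. Also, $\chi_S=1$ on $X$. So the sum of $\phi_y$ over a run is $2^{d-|S|}(\delta_i+\zeta)$, where
$$|\zeta|\le\sum_{k>i}\delta_k\le\delta_i/2 .$$
Each run therefore adds at least $\delta_i/2$. All runs together add at most $\frac32\cdot2^{d-g-1}\delta_i\le2^d\delta_i$. This gives property 3. ∎

*Illustration.* For $\phi=100\chi_{\{1,2\}}+10\chi_{\{1\}}+\chi_{\{2\}}$, the values at $00,01,10,11$ are $111,-91,-109,89$. Single arcs differ from $C$ at the scale 100. The subcube $\{00,01\}$ has sum 20, and the subcube $\{00,10\}$ has sum 2. The same arcs thus serve three different scales.

### Proof of Lemma 3

**Step 1: separation.** By Lemma 2, $0\le s_{k,j}\le2^d\delta_k$, and $2^d\delta_k=\delta_{k-1}/32$ for $k\ge2$. If two words of length $i$ first differ at position $h$, then
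$$|\sigma(z)-\sigma(z')|\ge\frac{\delta_h}2-\sum_{k>h}2^d\delta_k\ge\frac{\delta_h}2-\frac{\delta_h}{16}\ge\frac{\delta_i}4.\tag{3}$$
This proves statement 1.

We have $h_{i,j}+1+s_{i,j}\le\ell_{i,r_i}$ and $\sigma(z)\le Y$. Hence every gate window lies inside the epoch of its stage.

Within one epoch, a gate belongs to at most one track, say track $j$ of stage $i$. Two of its windows in this epoch come from distinct prefixes of length $i-1$. By (3), their starting times differ by at least
$$\delta_{i-1}/4-1>2s_{i,j}+2.\tag{4}$$
In particular, the windows of each arc are disjoint. Each is at least as long as the running time of its arc, so the timetable satisfies Definition 2.

**Step 2: the schedule of a word.** Let $z$ be full, and let $z_{<i}$ be its prefix of length $i-1$. We show by induction that the earliest schedule enters stage $i=(l-1)b+y$ at time
$$\Lambda+(l-1)L+\sum_{k<i}\ell_{k,r_k}+\sigma(z_{<i}).$$
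This is clear for $i=1$. Suppose it holds for $i$, and write $j=z_i$ and $z'=(z_{<i},j)$.

The non-gate arcs of the track are available throughout $E_l$. The agent therefore reaches the gate exactly $2s_{i,j}+\eta_{z'}$ before $\omega_{z'}$. By (4), no other window opens from its arrival until $\omega_{z'}$, so it departs at $\omega_{z'}$. It spends
$$\ell_{i,j}+2s_{i,j}+\eta_{z'}=\ell_{i,r_i}+s_{i,j}+\eta_{z'}$$
in the yard, and leaves it within $E_l$. The service arc adds $L$ if $y=b$. Since $\eta_{z'}=0$ for $i<I$, the induction is complete.

The agent returns at time $F+\sigma(z)+\eta_z$, with fuel $F-\sigma(z)$. This proves statement 2.

**Step 3: all other plans.** Consider a plan of cost less than $2F+1$. If the arc $v_d\to u$ were used twice, by one agent or by two, the cost would be at least $3\Lambda\ge2F+1$. So exactly one agent leaves the depot, and it does so once.

This agent needs at least $p$ laps to service the $p$ parallel arcs. With more than $p$ laps, the cost would be at least $2(\Lambda+(p+1)L+1)=2F+4Y$. So it makes exactly $p$ laps.

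Its fuel is at least $\Lambda+pL+1=F-Y$, so it returns before time $F+Y+1$. It therefore spends less than $2Y+1$ in total on waiting and on yard arcs. It follows that lap $l$ crosses the yards within $E_l$.

During $E_l$, the only available yard arcs lie on tracks of the stages of lap $l$. By property 2 of Lemma 2, the agent follows one track at each stage. This proves statement 3. ∎
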